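# Auditing Instead of Sketching in Linear Bandits: Worst-Case Optimal Regret with Adaptive Memory via Dyadic Block Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix sketching lowers the $d^2$ cost of linear bandits when the played arms have a light spectral tail. On heavy tails, a fixed sketch loses its regret guarantee and an adaptive sketch grows to full size. We show that this dilemma can be avoided without prior knowledge of the stream. We give one algorithm that has $\tilde O(d\sqrt T)$ regret against every adaptive sequence of decision sets and stores only $O(d\log^2T)$ numbers whenever the sets happen to be i.i.d., whatever their spectrum. Its main component, Dyadic Block Auditing, certifies the prediction error of an estimator on arbitrary streams without approximating any covariance matrix. More generally, near-linear memory suffices for regret $\tilde O(d\sqrt{PT})$ under $P$ unknown distribution shifts. We prove a matching lower bound for all learners with $d^{2-\Omega(1)}$ bits, for polynomial horizons and $P\le\sqrt T/d$, even when the times of the shifts are known. The memory needed for a given regret therefore jumps from nearly linear to nearly quadratic at a critical number of shifts, and our algorithm attains this threshold up to logarithmic factors.

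## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an arm $x_t$ from a set $\mathcal X_t\subset\mathbb R^d$ and receives a noisy reward with mean $x_t^\top\theta_\star$. OFUL (Abbasi-Yadkori et al., 2011) attains the minimax regret $\tilde O(d\sqrt T)$ on every sequence of decision sets, at the price of storing a $d\times d$ covariance matrix.

Kuzborskij et al. (2019) and Chen et al. (2020) replace this matrix by a Frequent Directions sketch (Liberty, 2013) of fixed size. Their regret bounds depend on the sketching error and can become vacuous. Wen et al. (2026) fix the error in advance and let the sketch grow, so that regret is always controlled and memory adapts to the data. On heavy spectral tails their memory returns to $\Theta(d^2)$. They close by asking how small the complexity can be when a regret guarantee is prescribed and nothing is known about the stream.

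**Motivation.** Heavy tails arise on very simple streams, such as i.i.d. isotropic arms. A learner that was promised such a stream could use stochastic gradient descent (SGD) in $O(d)$ space. Without the promise, it must notice when SGD is failing, and it must do so before the damage exceeds $\tilde O(d\sqrt T)$. The usual way to check an estimator is a confidence ellipsoid, which is the object we cannot afford to store. *Can a learner keep the worst-case guarantee of OFUL while using near-linear memory on every stationary stream?*

**Contributions.** We show that it can, and we determine how much non-stationarity it can tolerate.

- *Certifying an estimator in near-linear space.* Dyadic Block Auditing monitors a vector $w$ using $O(d\log T)$ numbers. On any adaptive stream, the total squared prediction error of $w$ up to the first alarm is $\tilde O(d)$. On a stationary stream, an accurate $w$ raises no alarm (Theorem 1).
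- *Worst-case regret with adaptive memory.* Given a budget $B$, our bandit algorithm has regret $\tilde O(d\sqrt{BT})$ on every stream. It stores $O(d\log^2T)$ numbers on every stream with at most $B/3$ stationary pieces, with no assumption on rank, eigenvalues or gaps (Theorem 2).
- *A matching lower bound.* With $P$ pieces and $d^{2-\Omega(1)}$ bits, regret $\Omega(d\sqrt{PT})$ is unavoidable (Theorem 3). Prior knowledge can thus move the threshold for near-linear memory by only a logarithmic factor (Corollary 1).

**Organization.** Section 2 gives the setting and the obstacle faced by sketches. Section 3 presents the auditor, Section 4 applies it to linear bandits, and Section 5 concludes. Further related work and all proofs are in the appendices.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_A^2=x^\top Ax$. For a horizon $T\ge2$, set

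$$\delta=(2dT)^{-6},\quad \lambda=\ln\tfrac1\delta,\quad \beta=2^{18}\lambda d,\quad q=\lceil\log_2T\rceil,\quad \mathcal E=16\beta(q+1)^2=O(d\lambda^3).$$

When a matrix $\Sigma\succeq0$ is given, $V_m=m\Sigma+\lambda I$.

### 2.1 Linear Bandits

Each $\mathcal X_t$ contains at most $K$ vectors of norm at most one and may depend on the entire past. The reward is $r_t=x_t^\top\theta_\star+\eta_t$, where $\|\theta_\star\|\le1$ and $\eta_t$ is conditionally $1$-subgaussian. The learner knows $d$, $K$ and $T$, and

$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta_\star-x_t^\top\theta_\star\Big).$$

*Memory* means the state carried from one round to the next.

Let $D=\min\{K,d\}$. Every set $\mathcal X$ of at most $K$ arms carries a distribution $\pi(\mathcal X)$ such that

$$\max_{x\in\mathcal X}(x^\top e)^2\le D\cdot\mathbb E_{x\sim\pi(\mathcal X)}(x^\top e)^2\qquad\text{for all }e\in\mathbb R^d.\tag{1}$$

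We take the uniform distribution if $K\le d$, and the optimal design of Kiefer and Wolfowitz (1960) otherwise.

### 2.2 Stable Streams

**Definition 1.** A stream is *$P$-stable* if each $\mathcal X_t$ is drawn from a law $\mu_t$ independently of the past, and the rounds split into at most $P$ intervals such that $\mu_s\le2\mu_t$ as measures whenever $s$ and $t$ lie in the same interval.

Fixed and i.i.d. decision sets are $1$-stable. Gradual drift is also covered. If $\sum_t\min\{1,\|\ln(d\mu_{t+1}/d\mu_t)\|_\infty\}\le\Gamma$, cutting greedily gives $P\le1+\Gamma/\ln2$. The learner is never told the laws, the intervals, or whether the stream is stable.

### 2.3 Sketch-based Linear Bandits

Let $X$ be the matrix of played arms. Sketch-based methods keep a matrix $S$ with few rows, and their regret bounds grow polynomially with the error $\|X^\top X-S^\top S\|$.

**Current Pitfalls.** No rule for choosing the sketch size handles even the following $1$-stable stream.

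**Observation 1.** *Let $\mathcal X_t=\{a_t,-a_t\}$ with $a_t$ i.i.d. uniform on the unit sphere, and let $T\ge8d\lambda$. With probability at least $1-d\delta$, whichever arms are played, every $S$ with fewer than $d$ rows has error at least $T/(2d)$.*

Indeed, $X^\top X=\sum_ta_ta_t^\top\succeq\frac T{2d}I$ by the matrix Chernoff bound (Tropp, 2012), while $S$ has a nontrivial kernel.

## 3 Dyadic Block Auditing for Certified Prediction Error

In this section a vector $w$ is fixed in advance, and at most $T$ samples $(x_s,r_s)$ arrive from the reward model of Section 2.1. Put $e=\theta_\star-w$. For a block $I$ of consecutive samples, define

$$E_I=\sum_{s\in I}(x_s^\top e)^2,\qquad g_I=\sum_{s\in I}(r_s-x_s^\top w)\,x_s .$$

We want to control the unobserved error $E_I$ using the observed vector $g_I$.

### 3.1 Algorithm Descriptions

**High-Level Ideas.** Up to noise, $E_I=e^\top g_I$. Suppose we can write $g_I$ as a combination, with small coefficients, of the arms in the *next* block $I'$. Then Cauchy–Schwarz bounds $E_I$ in terms of $E_{I'}$, which is also unknown. However, a large error that passes this test must grow geometrically from block to block, and that cannot continue for more than $O(\log T)$ blocks. All but the latest few blocks are therefore certified. Running the test at every dyadic block length lets short blocks cover what long blocks have not yet certified.

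**Data Structure.** The coefficients can be found in one pass. Given a target $g$ and arms $x_1,\dots,x_m$, start from $h_0=0$ and compute

$$u_s=h_{s-1}+\frac gm,\qquad c_s=\frac{x_s^\top u_s}{\lambda},\qquad h_s=u_s-c_sx_s,\qquad Z=\frac{\|h_m\|^2}{\lambda}+\sum_{s=1}^mc_s^2.\tag{2}$$

This is a relaxed Kaczmarz iteration into which $g$ is released gradually. It stores $g$, the current $h_s$ and a running sum.

> **Algorithm 1: Dyadic Block Auditing**
>
> **Input:** a vector $w$ and a stream of samples.
>
> 1. If $\lambda\|w\|^2>\beta$, raise an alarm.
> 2. In parallel for $m=1,2,4,\dots,2^q$, cut the samples into consecutive blocks of length $m$. For each block $I$:
>    - accumulate $g_I$ while $I$ arrives;
>    - run (2) with $g=g_I$ on the arms of the next block $I'$;
>    - at the end of $I'$, raise an alarm if $Z>\beta$.
> 3. Stop at the first alarm.

The space and the time per sample are both $O(d\log T)$.

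### 3.2 Analysis

The number $Z$ is always an upper bound on the squared elliptical norm of $g$. On stationary data the bound is tight up to a constant.

**Lemma 1 (Norm certificate).** *Fix $g$, and let $\|x_s\|\le1$ for all $s$.*

*(a) For every $e$, we have $(e^\top g)^2\le Z\cdot\big(\lambda\|e\|^2+\sum_s(x_s^\top e)^2\big)$.*

*(b) If the $x_s$ are independent and $\mathbb Ex_sx_s^\top\succeq\Sigma$, then $Z\le28\|g\|_{V_m^{-1}}^2$ with probability at least $1-2m\delta$.*

Call a sample sequence *$\Sigma$-regular* if each $x_s$ is independent of everything before it and $\Sigma\preceq\mathbb Ex_sx_s^\top\preceq4\Sigma$.

**Theorem 1 (Dyadic Block Auditing Guarantee).**

*(a) Soundness. On any adaptive sample sequence, with probability at least $1-2T\delta$, the samples received by Algorithm 1 satisfy $\sum_s(x_s^\top e)^2\le\mathcal E$.*

*(b) Completeness. Suppose the sequence is $\Sigma$-regular and has at most $2n$ samples, and $\|e\|_{V_n}^2\le100\lambda d$. Then with probability at least $1-10dT^2\delta$, no alarm is raised.*

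The proofs are in Appendix B. Neither part involves the spectrum of the data.

## 4 Application to Linear Bandits

### 4.1 Algorithm and Regret Guarantee

**Estimator.** We use averaged SGD with a constant step size. From $n$ samples and $w^{(0)}=0$, compute

$$w^{(s)}=w^{(s-1)}+\tfrac1\lambda\big(r_s-x_s^\top w^{(s-1)}\big)x_s,\qquad w=\tfrac1n\textstyle\sum_{s=1}^nw^{(s)}.\tag{3}$$

Bach and Moulines (2013) proved an $O(d/n)$ expected risk for this method on i.i.d. data. Recursion (2), run backwards in time, is the adjoint of (3). Lemma 1 therefore yields the high-probability version we need.

**Lemma 2.** *On a $\Sigma$-regular sequence, $\|w-\theta_\star\|_{V_n}^2\le84\lambda d$ with probability at least $1-4dn\delta$.*

**Arm Selection.** We train estimators $w_1,w_2,\dots$ one after another. Each is then frozen and used to eliminate arms:

$$\mathcal X_t^{(0)}=\mathcal X_t,\qquad\mathcal X_t^{(j)}=\Big\{x\in\mathcal X_t^{(j-1)}:\ x^\top w_j\ge\max_{x'\in\mathcal X_t^{(j-1)}}x'^\top w_j-2^{-j}\Big\}.$$

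The estimator $w_j$ is both trained and audited on draws from $\pi(\mathcal X_t^{(j-1)})$. Because the earlier estimators are frozen, the learner's own progress never shifts this distribution.

> **Algorithm 2: DBAElim**
>
> **Input:** a budget $B\in\mathbb N\cup\{\infty\}$ and any fallback bandit algorithm.
>
> For epochs $\ell=1,\dots,B$, starting each with empty memory:
>
> 1. Set $H=\lceil T/\ell\rceil$ and $J=\max\{0,\lceil\frac12\log_2\frac H{D\mathcal E}\rceil\}$. For $1\le j\le J$, set $p_j=2^{j-J-2}$ and $n_j=\lceil2p_jH\rceil$. Set $f=0$, the number of frozen estimators.
> 2. Repeat for $H$ rounds, ending the epoch early if any auditor raises an alarm:
>    - Draw $i_t=j$ with probability $p_j$ for each $1\le j\le f$, and $i_t=f+1$ otherwise.
>    - Play $x_t\sim\pi(\mathcal X_t^{(i_t-1)})$.
>    - If $i_t\le f$, pass $(x_t,r_t)$ to the auditor of $w_{i_t}$.
>    - If $i_t=f+1\le J$, pass $(x_t,r_t)$ to (3). After $n_{f+1}$ such samples, freeze the result as $w_{f+1}$, start Algorithm 1 on it, and increase $f$ by one.
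>
> If rounds remain after epoch $B$, run the fallback from scratch.

**Complexity.** Before the fallback starts, there are at most $J=O(\log T)$ auditors, so the memory is $O(d\log^2T)$ numbers. Each number needs $O(\lambda)$ bits (Appendix C.3). A round takes $O(Kd\log T)$ time. If $K>d$, it also computes one optimal design, which depends only on the current set and is discarded afterwards.

**Regret Bound.** Our main result is the following.

**Theorem 2 (Regret and memory of DBAElim).** *With probability at least $1-1/T$:*

*(a) On every adaptive stream, the regret incurred before the fallback starts is*

$$O\big(\lambda^{5/2}\sqrt{N_{\rm ep}\,D\,d\,T}\big),$$

*where $N_{\rm ep}\le B$ is the number of epochs used.*

*(b) On every $P$-stable stream, $N_{\rm ep}<3P$. If $B\ge3P$, the fallback never starts.*

Take $B=3$ and OFUL as the fallback. The regret is then $\tilde O(d\sqrt T)$ on every stream, and the memory is near-linear on every $1$-stable stream. On the stream of Observation 1, the regret is $\tilde O(\sqrt{dT})$ and each round takes $\tilde O(d)$ time. Using the algorithm of Wen et al. (2026) as the fallback also keeps its savings on low-rank streams.

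With $B=\infty$, the memory is always near-linear. The regret is then $\tilde O(\sqrt{PDdT})$ on $P$-stable streams, without knowledge of $P$.

### 4.2 A Matching Lower Bound

An *$M$-bit learner* carries a state in $\{0,1\}^M$ between rounds. It may use the round number, a read-only random string and unlimited computation within a round.

**Theorem 3 (Memory lower bound).** *For every integer $L\ge1$ there is $c_L>0$ such that the following holds for all sufficiently large $d$. Let*

$$1\le P\le\min\{d^L,\sqrt T/d\},\qquad M\le d^2/P^{1/L}.$$

*Every $M$-bit learner has expected regret at least $c_L\,d\sqrt{PT}$ on some $P$-stable instance with $K=2^{O_L(d)}$. It also has expected regret at least $c_L\sqrt{dPT}$ on some $P$-stable instance with $K=2$. In both cases the law of $\mathcal X_t$ is constant on each interval, and the learner may know the intervals.*

The proof is in Appendix D. Both bounds match Theorem 2 up to logarithmic factors. The restriction $P\le\sqrt T/d$ is natural. At that value the two-arm bound equals $T^{3/4}$, the rate of gradient-based methods on arbitrary streams (Abe and Long, 1999; Foster and Rakhlin, 2020).

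**Corollary 1 (Memory needed for a prescribed regret).** *Fix $A\ge2$ and $\gamma\in(0,1)$. There is a constant $C$ such that the following holds for large $d$, $T\le d^A$ and $C\lambda^5\le\rho^2\le\sqrt T/(Cd)$.*

*(a) A single algorithm has expected regret at most $\rho\,d\sqrt T$ on every stream. With high probability it uses $O(d\lambda^3)$ bits on every $P$-stable stream with $P\le\rho^2/(C\lambda^5)$.*

*(b) If $P\ge C\rho^2$, every learner with expected regret at most $\rho\,d\sqrt T$ on all $P$-stable streams needs more than $d^{2-\gamma}$ bits, even if it knows $P$ and the intervals.*

Part (a) is Theorem 2 with $B=\Theta(\rho^2/\lambda^5)$ and OFUL as the fallback. Part (b) is Theorem 3 with $L=\lceil A/(2\gamma)\rceil$ and $\lfloor C\rho^2\rfloor$ pieces.

## 5 Conclusion

A heavy spectral tail forces a covariance sketch to be large, but it does not force a bandit algorithm to be large, even one that must be safe in the worst case. Repeated distribution shift does. We located the critical number of shifts for a prescribed regret and showed that it can be reached without prior knowledge.

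Our optimality statement concerns the classes of $P$-stable streams rather than individual streams, and the bounds are matched only for $K=2$ and exponentially large $K$. The constants are conservative, and we report no experiments. Natural next steps are temporally dependent decision sets and generalized linear rewards.

## A More Related Works

**Low-Memory Linear Bandits.** The closest work is Wen et al. (2026), from which we take the goal of fixing the regret and adapting the memory. The table compares guarantees.

| Algorithm | Regret on every stream | Numbers stored on the stream of Observation 1 |
|---|---|---|
| OFUL | $\tilde O(d\sqrt T)$ | $\Theta(d^2)$ |
| Fixed sketch of size $l$ | depends on the spectral tail | $O(dl)$ |
| Dyadic Block Sketching, constant error | $\tilde O(d\sqrt T)$ | $\Theta(d^2)$ |
| SquareCB with gradient descent (Foster and Rakhlin, 2020) | $O(\sqrt K\,T^{3/4})$ | $O(d)$ |
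| **DBAElim**, $B=3$ | $\tilde O(d\sqrt T)$ | $O(d\log^2T)$ |

Yang et al. (2026) remove the sketching error from the regret in finite-action problems by keeping a separate sketch for each cluster of arms. Korda et al. (2015) and Ding et al. (2021) analyze SGD-based bandits under eigenvalue conditions. Simchi-Levi and Xu (2022) reduce contextual bandits to offline regression under a promise of i.i.d. contexts. The new ingredient in Theorem 2 is the certificate that makes such promises unnecessary.

**Testing and Elimination.** Nested elimination goes back to Auer (2002), and its use with optimal designs is standard (Lattimore and Szepesvári, 2020). Switching to a safe algorithm after a failed test follows Bubeck and Slivkins (2012). Replaying earlier policies to test old estimates appears in Chen et al. (2019).

**Memory Lower Bounds.** Superlinear bounds are known for streaming regression (Dagan et al., 2019; Sharan et al., 2019), convex optimization (Marsden et al., 2022; Menart et al., 2026) and feasibility (Blanchard, 2024; Yu and Blanchard, 2026). None of these concerns bandit regret. Our hard instance borrows nested time scales from Blanchard (2024). The idea of reusing a large random object against a small-space observer comes from Nisan and Zuckerman (1996).

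## B Omitted Proofs for Section 3

We use three standard facts.

**(F1)** If $a_s$ is determined before $\eta_s$, then $\sum a_s\eta_s\ge-\frac12\sum a_s^2-\lambda$ with probability at least $1-\delta$. If the $a_s$ are constants, then $(\sum a_s\eta_s)^2\le2\lambda\sum a_s^2$ with probability at least $1-2\delta$.

**(F2)** For adapted $Y_s\in[0,b]$, each of the following holds with probability at least $1-\delta$:

$$\sum\mathbb E_{s-1}Y_s\le2\sum Y_s+2b\lambda,\qquad \sum Y_s\le2\sum\mathbb E_{s-1}Y_s+b\lambda.$$

These follow from the usual exponential supermartingales, since $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$.

**(F3)** If $0\preceq Q_s\preceq I_d$ are independent and $\sum\mathbb EQ_s\preceq\nu I$, then $\Pr(\|\sum Q_s\|\ge2\nu)\le d(e/4)^\nu$ (Tropp, 2012).

In a regular sequence, later arms are independent of the past. The noise therefore remains conditionally subgaussian after conditioning on all the arms. So the second part of (F1) applies to coefficients that depend only on the arms.

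### B.1 Proof of Lemma 1

Summing (2) gives $g=h_m+\sum_sc_sx_s$. Part (a) follows by Cauchy–Schwarz.

For (b), assume $g\ne0$. Since $\|x_s\|^2\le1\le\lambda$,

$$\|u_s\|^2\le\|h_{s-1}\|^2+\tfrac2mu_s^\top g,\qquad\|h_s\|^2\le\|u_s\|^2-\lambda c_s^2 .$$

Let $\Psi=\frac2{\lambda m}\sum_s|u_s^\top g|$. Telescoping these inequalities gives

$$Z\le\Psi,\qquad\max_s\|u_s\|^2\le\lambda\Psi.\tag{4}$$

The vector $u_s$ is determined before $x_s$, so $u_s^\top\Sigma u_s\le\lambda^2\mathbb E_{s-1}c_s^2$. By Cauchy–Schwarz and (4),

$$\Psi^2\le\frac{4\|g\|^2_{V_m^{-1}}}{\lambda^2}\cdot\frac1m\sum_s\|u_s\|_{V_m}^2\le4\|g\|_{V_m^{-1}}^2\Big(\sum_s\mathbb E_{s-1}c_s^2+\Psi\Big).\tag{5}$$

Let $U=\max_s\|u_s\|^2/\lambda^2$. Since $u_1=g/m$ and $\|u_s\|\le\|g\|$, one of the values

$$b=2^{-i}\|g\|^2/\lambda^2,\qquad 0\le i\le2\log_2m,$$

lies in $[U,2U]$. For each of these at most $2m$ values, apply (F2) to $Y_s=c_s^2\,\mathbf 1\{\|u_s\|^2\le\lambda^2b\}\in[0,b]$.

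For the value $b\in[U,2U]$, all indicators equal one, and $b\le2\Psi/\lambda$ by (4). Hence $\sum_s\mathbb E_{s-1}c_s^2\le2Z+4\Psi\le6\Psi$. Substituting into (5) gives $Z\le\Psi\le28\|g\|^2_{V_m^{-1}}$. ∎

### B.2 Proof of Theorem 1

**Soundness.** If step 1 raises an alarm, no sample is received. Otherwise $\lambda\|e\|^2\le4\beta$, so each sample contributes at most $4\beta$ to the error.

There are at most $2T$ complete blocks. By (F1), with probability at least $1-2T\delta$, all of them satisfy

$$e^\top g_I=E_I+\sum_{s\in I}\eta_s\,x_s^\top e\ge\tfrac12E_I-\lambda.$$

If $I$ passes its test on $I'$, Lemma 1(a) and the inequality $2\sqrt{ab}\le2a+b/2$ give

$$E_I\le2\lambda+2\sqrt{\beta(4\beta+E_{I'})}\le6\beta+\tfrac12E_{I'}.\tag{6}$$

Let $t+1$ be the number of samples received. Every test completed within the first $t$ samples has passed. Call a block *old* if at least $q$ further blocks of its length are complete by sample $t$. Iterating (6) $q$ times shows that every old block has

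$$E_I\le12\beta+2^{-q}\cdot4\beta T\le16\beta.$$

Put $N_j=\lfloor t/2^j\rfloor$ and $t_j=2^j\max\{N_j-q,0\}$. The old blocks of length $2^j$ tile $(0,t_j]$, and $0=t_q\le\dots\le t_0$. Since $N_j\le2N_{j+1}+1$, the interval $(t_{j+1},t_j]$ consists of at most $q+1$ old blocks of length $2^j$. At most $q+1$ samples come after $t_0$. The total error is thus at most

$$16\beta q(q+1)+4\beta(q+1)\le\mathcal E.$$

**Completeness.** We have $\|w\|\le1+10\sqrt d$, so step 1 raises no alarm. Consider a tested block $I$, whose length is $m\le n$. Write $V=V_m$ and $A=\sum_{s\in I}x_sx_s^\top$.

Apply (F3) with $Q_s=\lambda V^{-1/2}x_sx_s^\top V^{-1/2}$ and $\nu=4\lambda$. This gives $A\preceq8V$, except with probability $d\delta$. On that event,

$$\|Ae\|_{V^{-1}}\le8\|e\|_V\le80\sqrt{\lambda d}.$$

By (F1), every coordinate of $V^{-1/2}\sum_{s\in I}\eta_sx_s$ then has square at most $16\lambda$, except with probability $2d\delta$. Hence $\|g_I\|_{V^{-1}}\le84\sqrt{\lambda d}$.

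The arms of $I'$ are independent of $g_I$. Lemma 1(b) gives $Z\le28\cdot84^2\lambda d<\beta$, except with probability $2m\delta$. A union bound over at most $2T$ blocks completes the proof. ∎

## C Omitted Proofs for Section 4.1

### C.1 Proof of Lemma 2

Let $e_s=w^{(s)}-\theta_\star$, so that $e_s=(I-x_sx_s^\top/\lambda)e_{s-1}+\eta_sx_s/\lambda$. Fix $g$ and run (2) on the arms in reverse order:

$$h_{n+1}=0,\qquad u_s=h_{s+1}+g/n,\qquad c_s=x_s^\top u_s/\lambda,\qquad h_s=u_s-c_sx_s.$$

Then

$$h_{s+1}^\top e_s+\tfrac1ng^\top e_s=u_s^\top e_s=h_s^\top e_{s-1}+c_s\eta_s.$$

Summing over $s$ gives

$$g^\top(w-\theta_\star)=-h_1^\top\theta_\star+\sum_sc_s\eta_s .$$

The $c_s$ depend only on the arms. By (F1) and Cauchy–Schwarz, except with probability $2\delta$,

$$|g^\top(w-\theta_\star)|\le\|h_1\|+\Big(2\lambda\sum_sc_s^2\Big)^{1/2}\le\sqrt{3\lambda Z}.$$

The reversed arms are still independent, so $Z\le28\|g\|_{V_n^{-1}}^2$ except with probability $2n\delta$. Now let $g$ range over the $d$ columns of $V_n^{1/2}$, each of which has $\|g\|_{V_n^{-1}}=1$, and sum the squares. ∎

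### C.2 Proof of Theorem 2

Fix an epoch and condition on the history before it. If $J=0$, the epoch raises no alarm and has regret at most $2H\le2\sqrt{D\mathcal EH}$. Assume from now on that $J\ge1$. Then

$$\sqrt{H/(D\mathcal E)}\le2^J\le2\sqrt{H/(D\mathcal E)},\qquad\lambda\le n_j\le2^{j-J}H.$$

By (F2), auditor $j$ receives at most $2p_jH+\lambda\le2n_j$ samples, except with probability $\delta$.

**Regret of one round.** For a frozen $w_j$, let

$$\xi_{j,t}=\max_{x\in\mathcal X_t^{(j-1)}}|x^\top(w_j-\theta_\star)|,$$

and let $v_j$ be the best mean reward in $\mathcal X_t^{(j)}$.

If $2\xi_{j,t}\le2^{-j}$, the best arm of $\mathcal X_t^{(j-1)}$ survives, so $v_j=v_{j-1}$. Otherwise we use that the arm maximizing $x^\top w_j$ survives, which gives $v_{j-1}-v_j\le2\xi_{j,t}\le2^{j+2}\xi_{j,t}^2$. Moreover, every $x\in\mathcal X_t^{(j)}$ satisfies

$$v_{j-1}-x^\top\theta_\star\le2^{-j}+2\xi_{j,t}\le2^{1-j}+2^j\xi_{j,t}^2.$$

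Let $f_t$ be the value of $f$ at the start of round $t$. Telescoping shows that the regret of round $t$ is at most

$$2^{2-i_t}+\sum_{j\le f_t}2^{j+2}\xi_{j,t}^2.\tag{7}$$

This also holds when $i_t=1$, since the regret of a round never exceeds $2$.

**Regret of one epoch.** Each index $j\le J$ is drawn at most $3n_j$ times, and $J+1$ is drawn at most $H$ times. The first terms of (7) therefore sum to at most $(12J+2)2^{-J}H$.

For the second terms, define

$$Y_t=\mathbf 1\{i_t=j\le f_t\}\,\big(x_t^\top(w_j-\theta_\star)\big)^2\in[0,4\beta/\lambda].$$

When $j\le f_t$, inequality (1) shows that the mean of $Y_t$, given the past and $\mathcal X_t$, is at least $p_j\xi_{j,t}^2/D$. Theorem 1(a) gives $\sum_tY_t\le\mathcal E$. By (F2),

$$\sum_{t:\,f_t\ge j}2^{j+2}\xi_{j,t}^2\le\frac{2^{j+2}D}{p_j}(2\mathcal E+8\beta)\le3\cdot2^{J+4}D\mathcal E.$$

The regret of the epoch is thus $O(J\sqrt{D\mathcal EH})=O(\lambda^{5/2}\sqrt{DdH})$. Part (a) follows because $\sum_{\ell\le N_{\rm ep}}\sqrt{\lceil T/\ell\rceil}=O(\sqrt{N_{\rm ep}T})$.

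**No false alarms.** Suppose the stream is $P$-stable. Consider a version of the epoch that ignores alarms and stops after $H$ rounds or at the end of the interval in which it began. It agrees with the real epoch until it stops or an alarm occurs. Its indices $i_t$ do not depend on the data, so we condition on all of them.

Fix $j$, and condition also on the history up to the start of the training of $w_j$. The later samples with $i_t=j$ occur at fixed times. Each such arm is independent of the past and has second moment

$$\Sigma_t=\mathbb E_{\mathcal X\sim\mu_t}\,\mathbb E_{x\sim\pi(\mathcal X^{(j-1)})}\,xx^\top .$$

Within the interval, $\mu_s\le2\mu_t$ implies $\Sigma_s\preceq2\Sigma_t$. These samples are therefore $\Sigma$-regular with $\Sigma=\Sigma_{t_0}/2$, for any $t_0$ in the interval. Lemma 2 gives $\|w_j-\theta_\star\|_{V_{n_j}}^2\le84\lambda d$. Theorem 1(b), applied conditionally on the training history, shows that auditor $j$ raises no alarm.

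**Counting epochs.** Every epoch that ends with an alarm therefore straddles a boundary between intervals, and there are at most $P-1$ such epochs. If rounds remain after epoch $\ell\ge P$, all other epochs so far ran to full length. Hence

$$T>\sum_{i=P}^{\ell}\frac Ti\ge T\ln\frac{\ell+1}P,$$

so $\ell+1<3P$. This proves (b).

Each pair of an epoch and a level fails with probability at most $18dT^2\delta$, and there are at most $T^2$ pairs. The total failure probability is below $1/(2T)$. ∎

### C.3 Finite Precision

Except with probability $2T\delta$, all $|\eta_t|\le\sqrt{2\lambda}$. Every stored number is then polynomially bounded in $dT$.

For a given sample sequence, each vector update is affine with linear part $I$ or $I-xx^\top/\lambda$, both of norm at most one. Rounding errors therefore accumulate only additively. With $O(\lambda)$ bits per number, rounding changes $\|w_j-\theta_\star\|_{V_{n_j}}^2$ by at most $1$. Given the stored $w_j$, it also changes each $Z$ by at most $1$.

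The inequalities $84<100$, $28\cdot84^2<2^{18}$ and (6) all have room for these changes. Later levels were analyzed conditionally on the stored vectors, so the proof applies unchanged.

## D Proof of Theorem 3

We construct $\Theta_L(P)$ blocks of arms whose mean rewards come from one parameter $\theta$. We then show that a learner with small memory must learn $\Omega_L(d)$ unknowns anew in a typical block.

### D.1 The Hard Instance

Set

$$n_0=\Big\lfloor\frac d{L+1}\Big\rfloor,\quad\kappa=\min\{n_0,\lfloor P^{1/L}\rfloor\},\quad k=\Big\lfloor\frac{n_0}\kappa\Big\rfloor,\quad n=\kappa k,\quad N=\kappa^L.$$

Then $n=\Theta_L(d)$, $N=\Theta_L(P)$, $N\le P$ and $M=O_L(nk)$. Put $\alpha_0^2=nN^2/(2^{L+2}T)$ and $\alpha_{i+1}=\alpha_i/(9\sqrt\kappa)$.

An instance of depth $i$ consists of a vector $\theta\in\mathbb R^{(i+1)n}$ and an ordered list of $\kappa^i$ blocks $X\in\mathbb R^{(i+1)n\times n}$. The *label* of a block is $y=X^\top\theta/\alpha_i$.

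At depth $0$, take $\theta\sim\mathcal N(0,\alpha_0^2I_n)$ and the single block $I_n$.

To pass from depth $i$ to depth $i+1$, draw one matrix $G\in\mathbb R^{(i+1)n\times n}$ with i.i.d. $\mathcal N(0,\frac1{81d})$ entries. Split each block into $\kappa$ groups of $k$ consecutive columns. For each group $W$, in order, draw a fresh standard Gaussian matrix $R\in\mathbb R^{k\times n}$ and define

$$X'=\begin{bmatrix}I_n/3\\[2pt] G+WR/(9\sqrt n)\end{bmatrix},\qquad\theta'=\begin{bmatrix}-3G^\top\theta\\ \theta\end{bmatrix}.$$

The terms containing $G$ cancel in $X'^\top\theta'$. The new label is

$$y'=R^\top z/\sqrt k,\qquad\text{where } z=W^\top\theta/\alpha_i\text{ consists of }k\text{ coordinates of }y.\tag{8}$$

By induction, every label coordinate has second moment $1$, and every column has expected squared norm at most $1$. We use depth $L$, padded with zeros to dimension $d$.

Call the instance *valid* if every $G$ has $\|G\|\le1/3$, every $R$ has $\|R\|\le3\sqrt n$, and the depth-$0$ parameter has norm at most $2\alpha_0\sqrt n$. By the Gaussian norm bound, each condition fails with probability at most $e^{-n/2}$. There are $O_L(n^L)$ conditions, so for large $d$ the instance is valid with probability at least $3/4$. In a valid instance, every block has norm at most $1$, and

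$$\|\theta\|^2\le2^L\cdot4n\alpha_0^2=n^2N^2/T\le1.$$

### D.2 The Labels Are Unpredictable

For a random vector $y\in\mathbb R^m$ and a random variable $O$, define

$$\Delta(y\mid O)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y\mid O)\,\|\,\mathcal N(0,I_m)\big)=\tfrac m2\ln(2\pi)+\tfrac12\mathbb E\|y\|^2-\mathsf h(y\mid O),\tag{9}$$

where $\mathsf h$ is differential entropy. Matrices are treated as vectors. The quantity $\Delta$ obeys the chain rule, and further conditioning cannot decrease it. Also $\mathsf I(y;O)\le\Delta(y\mid O)$, where $\mathsf I$ is mutual information, with equality when $y$ is standard Gaussian.

**Lemma 3.** *Let $k\le n$. Let $R\in\mathbb R^{k\times n}$ be standard Gaussian and independent of $z\in\mathbb R^k$, where $\mathbb E\|z\|^2=k$. There is an absolute constant $C$ such that, for every $O$,*

$$\Delta\big(R^\top z/\sqrt k\mid O\big)\le C\Big(n+\frac{\mathsf I(R;O)}k+\frac nk\,\Delta(z\mid R,O)\Big).$$

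*Proof.* Assume the right side is finite, and write $\Delta_z=\Delta(z\mid R,O)$. Let $m=\lceil k/2\rceil$. Given $(R,O)$, draw $z_1,\dots,z_m$ independently from the conditional law of $z$. This law has a density, so $F=[z_1,\dots,z_m]$ has full column rank almost surely. Let $F=QU$ be its thin QR factorization.

Subadditivity of entropy and a change of variables give

$$m\,\mathsf h(R^\top z\mid O)\ge\mathsf h(R^\top F\mid O,F)=\mathsf h(R^\top Q\mid O,F)+n\,\mathbb E\ln|\det U|.\tag{10}$$

For fixed $Q$, the map $R\mapsto R^\top Q$ sends a standard Gaussian to a standard Gaussian. By (9) and data processing,

$$-\mathsf h(R^\top Q\mid O,F)\le\Delta(R\mid O,F)\le\mathsf I(R;O)+\mathsf I(F;R,O)\le\mathsf I(R;O)+m\Delta_z.$$

Next, $|U_{jj}|$ is the distance from $z_j$ to the span of $z_1,\dots,z_{j-1}$. If $z_j$ were a fresh standard Gaussian, $U_{jj}^2$ would be $\chi^2_\nu$ with $\nu=k-j+1\ge k/2$. Stirling's formula gives

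$$\mathbb E(\chi_\nu^2/\nu)^{-\nu/4}=(\nu/2)^{\nu/4}\,\Gamma(\nu/4)/\Gamma(\nu/2)\le e^{O(\nu)}.$$

Apply the Donsker–Varadhan inequality $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\mu')+\ln\mathbb E_{\mu'}e^\phi$ to $\phi=-\frac\nu4\ln(U_{jj}^2/\nu)$, conditionally on $(R,O,z_1,\dots,z_{j-1})$. After averaging,

$$\mathbb E\ln U_{jj}^2\ge\ln k-8\Delta_z/k-O(1).$$

Substituting both estimates into (10) gives

$$\mathsf h(R^\top z/\sqrt k\mid O)\ge-2\,\mathsf I(R;O)/k-\Delta_z-4n\Delta_z/k-O(n).$$

Since $\mathbb E\|R^\top z\|^2/k=n$, identity (9) completes the proof. ∎

A *memory process* is a sequence of $M$-bit states $\sigma_b=\psi_b(\sigma_{b-1},X_b,y_b)$, where $\sigma_0$ is constant, the $\psi_b$ are deterministic, and $(X_b,y_b)$ is the $b$-th block with its label.

**Lemma 4.** *For each $i\le L$ there is a constant $C_i=O_L(1)$ such that every memory process on the depth-$i$ instance satisfies*

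$$\kappa^{-i}\sum_b\Delta(y_b\mid X_b,\sigma_{b-1})\le C_in.$$

*Proof.* At depth $0$ the left side is zero. Assume the claim at depth $i$, and take a process at depth $i+1$.

Consider a new block built from $(W,z,R)$, and let $\sigma$ be the state just before it. Put $Y=G+WR/(9\sqrt n)$ and $O=(\sigma,W,Y)$. We bound the two information terms in Lemma 3.

*Information about $R$.* The matrix $R$ is independent of $(\sigma,W,G)$, and $G$ is independent of $W$. Since $\sigma$ has $M$ bits,

$$\begin{aligned}\mathsf I(R;O)&=\mathsf h(Y\mid\sigma,W)-\mathsf h(G\mid\sigma,W)\le\mathsf h(Y\mid W)-\mathsf h(G)+M\\&=\tfrac n2\,\mathbb E\ln\det\big(I+\tfrac dnWW^\top\big)+M\le\tfrac12dk+M=O_L(nk).\end{aligned}$$

The last inequality uses $\ln\det(I+A)\le\operatorname{Tr}A$ and $\mathbb E\|W\|_F^2\le k$.

*Information about $z$.* Let $\omega$ consist of $G$ and all the matrices $R$ drawn in this step. It is independent of the depth-$i$ instance. For fixed $\omega$, a depth-$i$ block and its label determine its $\kappa$ descendants and their labels, by (8). The states $\bar\sigma_b=\sigma_{\kappa b}$ thus form a memory process at depth $i$.

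Split $y_b$ into its groups $z_{b,1},\dots,z_{b,\kappa}$. The induction hypothesis, averaged over $\omega$, and the chain rule give

$$\sum_b\sum_{j=1}^{\kappa}\Delta\big(z_{b,j}\mid X_b,\bar\sigma_{b-1},\omega,z_{b,1},\dots,z_{b,j-1}\big)\le\kappa^iC_in.$$

For the descendant $(b,j)$, the pair $(R,O)$ is a function of these conditioning variables. The average of $\Delta(z\mid R,O)$ over the $\kappa^{i+1}$ new blocks is therefore at most $C_ik$.

Finally, $O$ determines $(X',\sigma)$, so $\Delta(y'\mid X',\sigma)\le\Delta(y'\mid O)$. Averaging Lemma 3 over the new blocks proves the claim with $C_{i+1}=C(C_i+O_L(1))$. ∎

### D.3 From Unpredictability to Regret

Let $\alpha=\alpha_L$ and $\tau=\lfloor T/N\rfloor$. Then $\alpha^2=\Theta_L(nN/T)$ and $\tau\alpha^2\le n$. Take $\theta_\star=\theta$ and standard Gaussian noise. Use each block $X_b$ for $\tau$ consecutive rounds, and keep the last block for any leftover rounds.

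Let $\epsilon>0$ be a constant depending only on $L$, to be chosen below. The decision sets for block $b$ are defined as follows.

- *Many arms:* $\{X_ba:a\in\mathcal A\}$, where $\mathcal A$ is an $(\epsilon^2/16)$-net of the unit sphere of $\mathbb R^n$, of size $2^{O_L(d)}$.
- *Two arms:* $\{X_ba,-X_ba\}$, with a fresh uniform unit vector $a$ in every round.

Every valid instance is $P$-stable. Extend the learner arbitrarily to invalid inputs. Since we bound the regret on average over instances, we may fix the learner's random string.

Once the noise and the vectors $a$ are fixed, the learner's states between blocks form a memory process. Apply Lemma 4 and then drop the conditioning on these variables, which cannot increase $\Delta$. At least half of the blocks satisfy

$$\Delta(y_b\mid X_b,\sigma_{b-1})\le2C_Ln.\tag{11}$$

Fix such a block, write $y=y_b$, and fix one of its first $\tau$ rounds.

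**The learner's direction.** Define a vector $v$ from $X_b$, $\sigma_{b-1}$ and the earlier rounds of the block.

With many arms, let $X_bv$ be the arm played. The regret of the round is at least

$$\alpha\big(\|y\|-y^\top v-\epsilon^2\|y\|/16\big).$$

With two arms, let $\chi(a)\in\{\pm1\}$ be the sign the learner would choose on seeing $\pm X_ba$. Put $\zeta=\mathbb E|a_1|=\Theta(n^{-1/2})$ and $v=\mathbb E_a[\chi(a)a]/\zeta$. Then $\|v\|\le1$, and the conditional expected regret is

$$\alpha\zeta\,(\|y\|-y^\top v).$$

In both cases $\|v\|\le1$, which implies

$$\|y\|-y^\top v\ge\frac{\operatorname{dist}(y,\mathbb Rv)^2}{2\|y\|}.\tag{12}$$

**Change of measure.** Consider a reference experiment in which $(X_b,\sigma_{b-1})$ has its true law but $y$ is an independent standard Gaussian. In both experiments, the arm $X_ba$ has mean reward $\alpha y^\top a$. The KL divergence from the true experiment to the reference is therefore the left side of (11).

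In the reference experiment, the posterior of $y$ before the current round is Gaussian with precision $I+\alpha^2\sum aa^\top$, where the sum is over the earlier rounds of the block. This matrix has trace at most $2n$, so at least $n/2$ eigenvalues of the posterior covariance are at least $1/4$. By interlacing, at least $m=\lceil n/4\rceil$ such eigenvalues remain after projecting orthogonally to $v$.

On the corresponding $m$ coordinates, the posterior density is at most $1$. A ball of radius $\epsilon\sqrt n$ in $\mathbb R^m$ has volume at most $(9\epsilon)^m$. For $\epsilon<1/9$, the event $\operatorname{dist}(y,\mathbb Rv)\le\epsilon\sqrt n$ thus has reference probability at most $(9\epsilon)^{n/4}$. By data processing, its true probability is at most

$$\frac{2C_Ln+\ln2}{(n/4)\ln(1/(9\epsilon))}.$$

Choose $\epsilon$ so that this is at most $1/4$.

**Conclusion.** Markov's inequality gives $\Pr(\|y\|>2\sqrt n)\le1/4$. Hence, with probability at least $1/4$, the instance is valid, $\|y\|\le2\sqrt n$, and $\operatorname{dist}(y,\mathbb Rv)>\epsilon\sqrt n$.

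On this event, (12) shows that the conditional expected regret of the round is at least $\alpha\epsilon^2\sqrt n/8$ with many arms, and at least $\zeta$ times this with two arms. Regret is nonnegative in every round, and the bound applies to at least $N\tau/2\ge T/4$ rounds. Some valid instance therefore has expected regret

$$\Omega_L(T\alpha\sqrt n)=\Omega_L\big(d\sqrt{PT}\big)$$

with many arms, and some valid instance has expected regret $\Omega_L(\sqrt{dPT})$ with two arms. ∎
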